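\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\Loss}{\mathcal L}
\newcommand{\A}{\mathcal A}
\newcommand{\En}{\mathcal E}
\newcommand{\Part}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\head}[1]{\medskip\noindent{\bfseries\itshape #1.} }

\title{Homogeneity Matters: Last-Iterate Privacy of Deep ReLU Networks without Gradient Clipping or Weight Decay}
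\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye et al.\ (2023) asked how width, depth and initialization affect the privacy of a ReLU network trained by Langevin diffusion without gradient clipping. Their bound covers the whole trajectory and, for the nonlinear network, grows exponentially with training time. We show that once the loss values are capped, the final weights of the same algorithm are private almost regardless of these choices. With $n$ records and inverse temperature $\gamma$, every bias-free ReLU network with any layerwise Gaussian initialization is $(\varepsilon,\delta)$-differentially private with $\varepsilon=\tilde O(\gamma^2/n)$. The hidden factor is polylogarithmic in depth and depends on time and initialization only through a double logarithm. A bound $\tilde O(\gamma^4/n)$ holds uniformly over all training times. We need no weight decay, projection, linearization, width condition or bound on gradients. The proof rests on a dimension-free stability theorem for diffusions in a landscape that changes monotonically in time, which also covers simulated annealing. In contrast, the KL privacy loss of the trajectory is exponential in depth, and the conclusions fail without homogeneity of the network or boundedness of the loss.
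\end{abstract}

\section{Introduction}

The privacy of noisy training is usually certified by adding up what each gradient reveals. DP-SGD~\cite{abadi} makes this possible by clipping the gradients. Ye, Zhu, Liu, Shokri and Cevher~\cite{ye} removed the clipping in order to expose the role of the architecture. They expressed the KL privacy loss of Langevin diffusion as a time integral of squared gradient differences, and found that width, depth and initialization affect it strongly. Their explicit bounds concern the linearized network. For the network itself, their bound assumes a relaxed form of smoothness, involves a rank that may equal the number of parameters, and is exponential in time.

That analysis protects against an adversary who sees every iterate, whereas a trained model is usually released once. We therefore ask:
\begin{center}
\emph{How much do width, depth, initialization and training time\\ affect the worst-case privacy of the final weights?}
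\end{center}

Existing last-iterate analyses use convexity, a confining regularizer or a bounded domain, together with control of the gradients. The algorithm of~\cite{ye} has none of these. Its Gibbs measure has infinite mass when the loss is bounded, and the noise keeps inflating the weights and hence the gradients. Indeed, for general models with bounded loss, its final weights can reveal a record with near certainty in high dimension (Proposition~\ref{prop:nec}(b)).

ReLU networks avoid this because they are homogeneous in each layer. Inflating the weights only multiplies the output by a scalar. In coordinates that undo the inflation, training is a diffusion in a Gaussian well whose landscape changes with time. If the loss is capped at its value on the decision boundary, the landscape can only move down. We prove that the endpoint of any such diffusion is stable under small changes of the loss \emph{values}, whatever happens to the gradients. Table~\ref{tab} summarizes the consequences.
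\begin{itemize}
\item The final weights are differentially private with $\varepsilon=\tilde O(\gamma^2/n)$, where $\gamma$ is the inverse noise variance (Theorem~\ref{thm:main}). Depth enters through $\log^2L$. Width enters only through the initialization variances, under two logarithms.
\item The privacy loss stays bounded as the training time tends to infinity, by a polynomial in $\gamma$ divided by $n$ (Theorem~\ref{thm:unif}).
\item For the same network and loss, the KL privacy loss of the trajectory is exponential in depth (Proposition~\ref{prop:nec}(a)). Hiding the iterates thus gives a more than exponential improvement in the dependence on depth.
\end{itemize}

\begin{table}[t]
\centering
\caption{Langevin training of a ReLU network of depth $L\ge2$, input dimension $d$ and width $m\ge\max\{d,5\}$, with capped cross-entropy and LeCun or He initialization. Here $\gamma=\sigma^{-2}\ge1$, $\lambda=2+\gamma+\log(1/\delta)$ and $m\sigma^2T\ge4$. The upper bounds apply when they are at most $1$.}
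\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Released & Worst-case privacy loss & Result\\
\midrule
All iterates & $\KL\ \ge\ c\,\frac{\gamma^2}{n^2}\,(m\sigma^2T/4)^{(L-1)/2}$ & Proposition~\ref{prop:nec}(a)\\[4pt]
Final weights & $\varepsilon\ \le\ C\,\frac{\gamma\lambda}{n}\,\log^2\big(\lambda L\log(m\sigma^2T)\big)$ & Theorem~\ref{thm:main}\\[4pt]
Final weights, any $T$ & $\varepsilon\ \le\ C\,\frac{\gamma\lambda}{n}\,\big(\gamma+\log(\lambda L\log(em/d))\big)^2$ & Theorem~\ref{thm:unif}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

\head{Privacy of the last iterate} Amplification by iteration~\cite{feldman} leads to convergent privacy bounds for strongly convex losses~\cite{chourasia} and for convex losses on bounded domains~\cite{altschuler}. Ganesh et al.~\cite{ganesh} study Langevin diffusion on Lipschitz losses. Nonconvex results use bounded domains~\cite{asoodeh,chien}, or strongly convex regularization or dissipativity~\cite{bertazzi,dadi}, and their constants depend on gradient or smoothness bounds. For discrete DP-SGD with arbitrary losses, hiding the iterates need not help~\cite{annamalai}. The recent analysis of deep regression in~\cite{ge} uses clipping and composition. We know of no earlier time-uniform privacy bound for unregularized, unclipped training of deep networks.

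\head{Over-parameterization and temperature} Bombari and Mondelli~\cite{bombari} show that over-parameterization need not harm the utility of clipped private training of random features. Closer in spirit to our work, Harel et al.~\cite{harel} bound the generalization gap of Langevin dynamics at all times in terms of temperature alone, and also discuss capping the loss. They treat time-invariant dynamics with a stationary distribution, obtained from a bounded domain or from weight decay matched to the initialization. Their argument bounds the divergence between the trained law and a prior by $O(\gamma)$. Privacy requires comparing two trained laws to accuracy of order $1/n$.

\head{Origins of the tools} A Gaussian reference that spreads with the noise appears in~\cite{mou}, and related rescalings for normalized networks appear in~\cite{li}. Forward--backward pairs and their conserved energy are standard for Schr\"odinger bridges~\cite{conforti}. Bounding a response by entropy production is the theme of thermodynamic uncertainty relations~\cite{koyuk}. Monotone conductances are used for heat kernel bounds in~\cite{dembo}. Lemma~\ref{lem:two} is an entropic analogue of the half time derivative of parabolic theory~\cite{kaplan}. We combine it with Young's refinement argument~\cite{young,gubinelli} and Rademacher--Menshov chaining.

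\section{Problem and Methodology}

A dataset $\D=(z_1,\dots,z_n)$ consists of records $z=(x,y)$. The weights $W=(W^1,\dots,W^L)\in\R^p$ are grouped into $L$ layers. The model assigns a margin $q_W(z)\in\R$ to each record, and the empirical risk is
\[
\Loss(W;\D)=\frac1n\sum_{i=1}^n\ell(q_W(z_i)).
\]
Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

\head{Networks} We use only one property of the architecture, and no bound on the data.
\begin{assumption}[Layerwise homogeneity]\label{ass:net}
For each $z$, the map $W\mapsto q_W(z)$ is locally Lipschitz, and $q_{(c_1W^1,\dots,c_LW^L)}(z)=c_1\cdots c_L\,q_W(z)$ for all $c_1,\dots,c_L>0$.
\end{assumption}
The fully connected network $f_W(x)=W^L\mathrm{relu}(W^{L-1}\cdots\mathrm{relu}(W^1x))$ of~\cite{ye} satisfies this at all widths. Its margin is $yf_W(x)$ for binary labels and $f_W(x)_y-\max_{j\ne y}f_W(x)_j$ for several classes. Bias-free convolutional networks with max or average pooling also qualify.

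\begin{assumption}[Bounded loss]\label{ass:loss}
The loss $\ell:\R\to[0,1]$ is nonincreasing, locally Lipschitz and $C^2$ away from $0$, with $|q\ell'(q)|\le1$ and $|q^2\ell''(q)|\le1$. We call it \emph{capped} if $\ell(q)=1$ for $q\le0$.
\end{assumption}
The main example is the capped cross-entropy $\min\{1,\log_2(1+e^{-q})\}$. The sigmoid loss $1/(1+e^q)$ satisfies the assumption but is not capped.

\head{Langevin diffusion and initialization} As in~\cite{ye}, the entries of $W_0^l$ are independent $\mathcal N(0,\beta_l)$ variables with arbitrary $\beta_l>0$, and
\begin{equation}\label{eq:ld}
\mathrm dW_t=-\nabla\Loss(W_t;\D)\dd t+\sqrt{2\sigma^2}\dd B_t .
\end{equation}
This includes the LeCun, He, NTK and Xavier schemes. We set the gradient to zero on the null set where it does not exist. Let $\beta_-$ and $\beta_+$ be the smallest and largest $\beta_l$. For a training time $T>0$, put
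\[
\gamma=\frac1{\sigma^2},\qquad \kappa=\frac{\beta_+}{\beta_-},\qquad s_l(t)^2=\beta_l+2\sigma^2t,\qquad \Lambda=\frac L2\log\Big(1+\frac{2\sigma^2T}{\beta_-}\Big),
\]
and define $s_\pm$ from $\beta_\pm$ in the same way. We assume $\gamma\ge1$.

\subsection{Our objective and methodology}

Two laws $P,P'$ are \emph{$(\varepsilon,\delta)$-close} if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An output is $(\varepsilon,\delta)$-differentially private if its laws are $(\varepsilon,\delta)$-close whenever one record of the dataset is replaced. We seek this guarantee for $W_T$, with the initialization, the noise and all other iterates kept secret. To obtain it, we interpolate between two neighboring datasets and bound the derivative of the probability of each event along the interpolation.

\section{Privacy for Training Deep ReLU Networks}\label{sec:net}

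Assumptions~\ref{ass:net} and~\ref{ass:loss} are in force in this section.

\begin{theorem}[Privacy of the final weights]\label{thm:main}
Let $H=\gamma$ if the loss is capped, and $H=\gamma(1+\Lambda)$ otherwise. For $\delta\in(0,1)$ let $\lambda=2+H+\log(1/\delta)$. Then $W_T$ is $(\varepsilon,\delta)$-differentially private with
\[
\varepsilon=C\,\frac{\gamma\lambda}{n}\,\log^2\big(\lambda(1+\Lambda)\big),
\]
provided that $\varepsilon\le1$.
\end{theorem}

\begin{theorem}[Uniformity in time]\label{thm:unif}
Let the loss be capped and $\lambda=2+\gamma+\log(1/\delta)$. For every $T$, the output $W_T$ is $(\varepsilon,\delta)$-differentially private with
\[
\varepsilon=C\,\frac{\gamma\lambda}{n}\,\Big(\gamma+\log\big(\lambda L\log(e\kappa)\big)\Big)^2,
\]
provided that $\varepsilon\le1$.
\end{theorem}

\begin{corollary}[KL privacy]\label{cor:kl}
Let the loss be capped, and let $\varepsilon$ be given by Theorem~\ref{thm:main} with $\delta=1/(n^2(2+\Lambda))$. If $\varepsilon\le1$, the final weights on neighboring datasets satisfy
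\[
\KL(W_T\|W_T')\le12\varepsilon^2=\frac{\gamma^4}{n^2}\,\mathrm{polylog}(n,\gamma,2+\Lambda).
\]
\end{corollary}

\head{Proof sketch} Put $X^l=W^l/s_l(t)$. The process $X$ starts from a standard Gaussian and is a preconditioned Langevin diffusion in the potential
\[
\tfrac12\|X\|^2+\frac\gamma n\sum_i\ell\big(s_1(t)\cdots s_L(t)\,q_X(z_i)\big).
\]
For a capped loss, this potential is nonincreasing in time at each point and falls by at most $\gamma$. On a logarithmic clock its speed is at most $\gamma\Lambda$. Theorem~\ref{thm:gen} below charges polynomially for the total fall and only logarithmically for the speed, which gives Theorem~\ref{thm:main}. For Theorem~\ref{thm:unif}, a crude Poincar\'e inequality lets us discard all but the last $e^\gamma\lambda$ units of logarithmic time. This exponential then appears only inside a logarithm. The proofs are in Appendix~\ref{app:net}.

\begin{remark}[Over-parameterization and initialization]
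The number of parameters appears in none of the bounds. Width $m$ matters only if the scheme makes $\beta_-$ of order $1/m$, and then it enters as $\log\log m$. The LeCun and He schemes, whose bounds in~\cite{ye} differ by a factor exponential in $L$, receive the same guarantee up to a constant.
\end{remark}

\begin{remark}[Losses that are not capped]
A capped loss gives no gradient on misclassified records. If such gradients are wanted, Theorem~\ref{thm:main} still gives $\varepsilon=\tilde O(\gamma^2(1+\Lambda)/n)$, which is nearly linear in $L$ and in $\log T$.
\end{remark}

\section{Privacy Bound for Diffusions in a Monotone Landscape}\label{sec:gen}

We now forget the network. Time runs over $[0,1]$. Long runs correspond to large matrices $M_t$, whose size is unrestricted.

\begin{definition}\label{def:sch}
Let $H\ge0$ and $K\ge2$. An \emph{$(H,K)$-schedule} consists of a locally Lipschitz function $G:[0,1]\times\R^p\to[0,H]$ that is $C^2$ in $t$, and a $C^1$ family of positive definite matrices $M_t$, such that
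\[
0\le\partial_tG\le K,\qquad|\partial_t^2G|\le K^2,\qquad0\preceq\dot M_t\preceq KM_t,
\]
and such that the following diffusion does not explode:
\begin{equation}\label{eq:x}
\mathrm dX_t=M_t\big(\nabla G_t(X_t)-X_t\big)\dd t+\sqrt{2M_t}\dd B_t,\qquad X_0\sim\mathcal N(0,I_p).
\end{equation}
A \emph{monotone direction} is a locally Lipschitz $h:[0,1]\times\R^p\to[0,1]$ that is $C^1$ in $t$ with $0\le\partial_th\le K$.
\end{definition}

\begin{theorem}[Stability of the endpoint]\label{thm:gen}
Let $(G,M)$ and $(G',M)$ be $(H,K)$-schedules with $G'-G=\Delta(h-h')$, where $\Delta>0$ and $h,h'$ are monotone directions. For $\delta\in(0,1)$ let $\lambda=2+H+\log(1/\delta)$. The two laws of $X_1$ are $(\varepsilon,\delta)$-close with
\[
\varepsilon=C\Delta\lambda\log^2(K\lambda),
\]
provided that $\varepsilon\le1$.
\end{theorem}

\head{Proof sketch} Fix an event of probability $g$. Let $\mu_t$ be the density of $X_t$ and let $v_t(x)$ be the probability of the event given $X_t=x$. The derivative of $g$ in the direction $h$ is $\iint\mu\,\nabla h^\top M\nabla v$. Integration by parts removes $\nabla h$ and leaves two terms. The first is bounded by an entropy production, which monotonicity limits to $2g(H+\log(1/g))$.

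The second term, $\iint h\mu\,\partial_tv$, is the main difficulty. Our bound on $\partial_tv$ is of order $K$, so using it directly would cost a factor $K$. Monotonicity gives a second estimate that is free of $K$: a function with small energy at one time also has small energy at earlier times. It follows that $\mu$ and $v$ have bounded quadratic variation in time along suitable partitions. This is exactly the borderline regularity for the integral $\int h\mu\dd v$. Each dyadic scale contributes a controlled amount, and the bound of order $K$ is needed only after $O(\log(K\lambda))$ scales. The proof is in Appendix~\ref{app:gen}.

\begin{corollary}[Simulated annealing]
Let $\Loss$ be an average of $n$ arbitrary Lipschitz per-record losses $\ell_z:\R^p\to[0,1]$. Let $\varsigma:[0,1]\to[0,1]$ be $C^2$ and nondecreasing, with $\varsigma',|\varsigma''|\le b$ for some $b\ge2$. Run
\[
\mathrm dX_t=-\big(X_t+\gamma\varsigma(t/T)\nabla\Loss(X_t)\big)\dd t+\sqrt2\dd B_t
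\]
from $\mathcal N(0,I_p)$. Put $\lambda=2+\gamma+\log(1/\delta)$ and $\varepsilon=C\gamma\lambda\log^2(b\lambda)/n$. If $\varepsilon\le1$, then $X_T$ is $(\varepsilon,\delta)$-differentially private, for every $T$, $p$ and Lipschitz constant.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:gen} with $G=\gamma\varsigma(1-\Loss)$, $M=TI_p$, $H=\gamma$, $K=\gamma b$ and $\Delta=\gamma/n$. The directions are $\varsigma(1-\ell_z)$ for the two differing records.
\end{proof}

\section{Necessity of the Assumptions}\label{sec:nec}

Our results hide the iterates, use homogeneity and bound the loss. None of the three can be dropped.

\begin{proposition}\label{prop:nec}
Fix $n$ and $\sigma$, and consider the algorithm~\eqref{eq:ld}.
\begin{enumerate}
\item[(a)] \emph{Releasing the trajectory.} Take the fully connected single-output ReLU network with $L\ge2$, width $m\ge5$, LeCun or He initialization, and capped cross-entropy. If $m\sigma^2T\ge4$, there are neighboring datasets with $\|x_i\|\le\sqrt d$ for which
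\[
\KL(W_{[0,T]}\|W'_{[0,T]})\ge c\,\frac{\gamma^2}{n^2}\Big(\frac{m\sigma^2T}4\Big)^{(L-1)/2}.
\]
\item[(b)] \emph{Dropping homogeneity.} Fix $T>0$ and a common initial variance $\beta$. There are smooth per-record losses $\R^p\to[0,1]$ and neighboring datasets for which the total variation distance between $W_T$ and $W_T'$ tends to $1$ as $p\to\infty$.
\item[(c)] \emph{Dropping boundedness.} With $L=d=1$ and $\ell(q)=\log(1+e^{-q})$, there are neighboring datasets for which this distance tends to $1$ as $T\to\infty$.
\end{enumerate}
\end{proposition}

In (b), one record roughens the landscape and slightly slows the outward spread of the weights. In high dimension their norm measures the delay accurately. Appendix~\ref{app:nec} has the proofs.

\section{Utility Guarantees for Training Deep ReLU Networks}\label{sec:util}

The noise level that gives privacy at every stopping time still permits learning. Let $\mathrm{err}(W)$ be the fraction of training records with $q_W(z_i)\le0$. Let $p_\alpha$ be the probability that a network with standard Gaussian weights has $\mathrm{err}\le\alpha$.

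\begin{corollary}[Privacy-utility trade-off]\label{cor:util}
Under Assumption~\ref{ass:net}, use the capped cross-entropy. Let $\varepsilon\le1$ and $\gamma=c(n\varepsilon)^{1/4}$, and suppose that $\gamma\ge\log(eL\log(e\kappa)/\delta)$. Then $W_T$ is $(\varepsilon,\delta)$-differentially private for every $T$, and for every $\alpha\ge0$,
\[
\limsup_{T\to\infty}\E\,\mathrm{err}(W_T)\le\alpha+\frac{C\log(1/p_\alpha)}{(n\varepsilon)^{1/4}} .
\]
\end{corollary}

The architecture enters this error bound only through $p_\alpha$, and the initialization variances do not enter it. Appendix~\ref{app:util} proves a finite-time version. The time it requires is doubly exponential in $\gamma$, so this is not a claim of efficient training. An exact sample from the Gibbs law would allow a larger $\gamma$~\cite{mcsherry}. The guarantee here also holds when training is stopped long before convergence.

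\section{Conclusion}

For homogeneous networks with a capped loss, the strong effects of width, depth and initialization on privacy belong to the trajectory. The final weights obey a bound governed almost entirely by the temperature and the number of records, even though training is nonconvex, unconfined and unclipped.

Our results concern continuous time and a single release, and we have not optimized the constants. We do not know the optimal power of $\gamma$, or whether the factor $\log^2(K\lambda)$ in Theorem~\ref{thm:gen} is needed. The main open question is which step sizes preserve the guarantee for discrete noisy gradient descent.

\appendix

\section{Symbols and definitions}\label{app:sym}

\subsection{Additional notation}

Let $\phi$ be the standard Gaussian density. Integrals without limits are over $\R^p$ with Lebesgue measure. For a schedule, put
\[
\pi_t=\phi e^{G_t},\qquad k=\partial_tG,\qquad\Gamma_t(a,b)=\nabla a^\top M_t\nabla b,\qquad\A_ta=\pi_t^{-1}\operatorname{div}(\pi_tM_t\nabla a).
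\]
Write $\Gamma(a)=\Gamma(a,a)$, let $\dot\Gamma$ be the same form with $\dot M$ in place of $M$, and let $\underline M_t$ be the least eigenvalue of $M_t$. We omit time indices when they all agree. The operator $\A_t$ generates~\eqref{eq:x}, and
\[
\int\pi a\A b=-\int\pi\Gamma(a,b),\qquad\phi\le\pi_t\le e^H\phi .
\]
The \emph{forward} and \emph{backward} equations are
\begin{equation}\label{eq:fb}
\partial_ta=\A a-ka,\qquad\partial_tb=-\A b .
\end{equation}
The first says that $\partial_t(\pi a)=\pi\A a$, which is the Fokker--Planck equation. Hence the density of $X_t$ is $\mu_t=\pi_tu_t$, where $u$ is the forward solution with $u_0=e^{-G_0}$.

\subsection{Reduction to smooth schedules}\label{app:smooth}

Convolve $G,G',h,h'$ in space with a common mollifier of radius $1/j$. Then multiply them by a common smooth, compactly supported cutoff with values in $[0,1]$ that equals $1$ on the ball of radius $j$. These operations preserve the inequalities in Definition~\ref{def:sch} and the identity $G'-G=\Delta(h-h')$. We call the resulting schedules and directions \emph{smooth}.

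The gradients $\nabla G^{(j)}$ are locally bounded uniformly in $j$ and converge almost everywhere to $\nabla G$. Stop the original and smoothed diffusions when they leave a fixed ball. By Girsanov's theorem, the KL divergence between the stopped path laws is $\frac14\E\int\Gamma_t(G^{(j)}_t-G_t)(X_t)\dd t$, with the integral taken up to the exit time or time $1$. Before exit, $X_t$ has an absolutely continuous law, so this tends to zero by bounded convergence. The original process does not explode, so enlarging the ball shows that the laws of $X_1$ converge in total variation. It therefore suffices to prove our bounds on these laws for smooth schedules.

Let $\mathcal S$ be the class of smooth functions on $\R^p$ that have values in $(0,1]$, a positive infimum, and bounded derivatives of each order. The drift of a smooth schedule has bounded derivatives of every positive order. By the Feynman--Kac formula and smooth dependence on the starting point, both equations in~\eqref{eq:fb} preserve $\mathcal S$, uniformly in time. The bound $a\le1$ persists because $k\ge0$. All integrands below are thus bounded by a polynomial times $\phi$, which justifies integration by parts and differentiation under the integral.

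\section{Deferred proofs for Section~\ref{sec:net}}\label{app:net}

By homogeneity, $\langle W,\nabla\Loss(W)\rangle=\frac Ln\sum_iq_i\ell'(q_i)$ at points of differentiability, where $q_i=q_W(z_i)$ and terms with $q_i=0$ vanish. This is at most $L$ in absolute value. It\^o's formula for $\|W\|^2$ therefore rules out explosion. The drift is locally bounded, so Girsanov's theorem gives a unique weak solution of~\eqref{eq:ld}.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $X^l=W^l/s_l(t)$, $S=\prod_ls_l(t)$ and $\widetilde\Loss(X)=\frac1n\sum_i\ell(Sq_X(z_i))$. By homogeneity, $\widetilde\Loss(X)=\Loss(W)$. Since $\frac{\mathrm d}{\mathrm dt}\log s_l=\sigma^2/s_l^2$,
\[
\mathrm dX^l=-\frac{\sigma^2}{s_l^2}\big(X^l+\gamma\nabla_{X^l}\widetilde\Loss\big)\dd t+\frac{\sqrt2\,\sigma}{s_l}\dd B^l,\qquad X_0\sim\mathcal N(0,I_p).
\]
Put $\nu=\Lambda/L$ and change time to $r\in[0,1]$ by $s_-(t)^2=\beta_-e^{2\nu r}$. The process takes the form~\eqref{eq:x}, with $M_r$ acting on layer $l$ as the scalar
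\[
M^l_r=\frac{\mathrm d}{\mathrm dr}\log s_l=\nu\,\frac{s_-^2}{s_l^2}\in(0,\nu],\qquad\text{so that}\qquad\dot M^l_r=2M^l_r(\nu-M^l_r).
\]
Thus $0\preceq\dot M\preceq2\Lambda M$, $0\le\partial_r\log S\le\Lambda$ and $0\le\partial_r^2\log S\le\Lambda^2$. By Assumption~\ref{ass:loss}, for each fixed $q\in\R$,
\[
|\partial_r\ell(Sq)|\le\Lambda,\qquad|\partial_r^2\ell(Sq)|\le3\Lambda^2 .
\]
For a capped loss we also have $\partial_r\ell(Sq)\le0$, and we take $G=\gamma(1-\widetilde\Loss)$. Otherwise we take $G=\gamma(1-\widetilde\Loss)+\gamma\Lambda r$, which has the same gradient. In both cases $(G,M)$ is an $(H,K)$-schedule with the stated $H$ and with $K=2\gamma(1+\Lambda)$.

For a record $z$, define
\[
h_z^+=\ell(0)-\ell\big(S\max\{q_X(z),0\}\big),\qquad h_z^-=\ell\big(S\min\{q_X(z),0\}\big)-\ell(0).
\]
Both are nondecreasing in $r$, with values in $[0,\ell(0)]$ and $[0,1-\ell(0)]$ respectively. If $\D'$ replaces $z$ by $z'$, then
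\[
G'-G=\frac\gamma n\big[(h_z^-+h_{z'}^+)-(h_z^++h_{z'}^-)\big],
\]
and each sum in parentheses is a monotone direction. Apply Theorem~\ref{thm:gen} with $\Delta=\gamma/n$. We have $\log(K\lambda)\le3\log(\lambda(1+\Lambda))$, and $W_T$ is a data-independent function of $X_1$. \qed

\subsection{Proof of Theorem~\ref{thm:unif}}

\begin{lemma}[Forgetting]\label{lem:forget}
For a smooth schedule, restarting~\eqref{eq:x} from $\mathcal N(0,I_p)$ at time $s$ changes the law of $X_1$ by at most $\exp\big(H/2-e^{-H}\int_s^1\underline M_t\dd t\big)$ in total variation.
\end{lemma}
\begin{proof}
Let $v$ be a backward solution with $v_1\in\mathcal S$, and let $\mathcal V(t)=\min_{\bar v\in\R}\int\pi_t(v_t-\bar v)^2$. With $\bar v$ the minimizer, the Gaussian Poincar\'e inequality gives
\[
\mathcal V'=\int k\pi(v-\bar v)^2+2\int\pi\Gamma(v)\ge2\underline M\int\phi\|\nabla v\|^2\ge2e^{-H}\underline M\,\mathcal V .
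\]
Also $\mathcal V(1)\le e^H/4$. The probability densities $\mu_s$ and $\phi$ are both at most $\pi_s$, so $|\int v_s(\mu_s-\phi)|\le2\sqrt{\mathcal V(s)}$. Gr\"onwall's inequality finishes the proof.
\end{proof}

If $\log(s_+(T)/s_+(0))\le e^\gamma\lambda$, set $T_0=0$. Otherwise choose $T_0$ with $\log(s_+(T)/s_+(T_0))=e^\gamma\lambda$. Restart the rescaled process at the time corresponding to $T_0$. Since $\underline M_r=\frac{\mathrm d}{\mathrm dr}\log s_+$, Lemma~\ref{lem:forget} and Appendix~\ref{app:smooth} show that each output law changes by at most $e^{\gamma/2-\lambda}\le\delta/5$. (When $T_0=0$ it does not change.)

The restarted algorithm is~\eqref{eq:ld} with initial variances $s_l(T_0)^2$ and training time $T-T_0$. Its parameter $\Lambda$ equals
\[
L\log\frac{s_-(T)}{s_-(T_0)}\le L\Big(\log\frac{s_+(T)}{s_+(T_0)}+\log\frac{s_+(T_0)}{s_-(T_0)}\Big)\le L(e^\gamma\lambda+\log\kappa).
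\]
By Theorem~\ref{thm:main} it is $(\varepsilon,\delta/5)$-private with the claimed $\varepsilon$. The original algorithm then has additive error at most $(2+e^\varepsilon)\delta/5\le\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:kl}}

Here $e^{-\gamma}\le u_0\le1$ and $0\le k\le\gamma\Lambda$. The Feynman--Kac formula gives $e^{-\gamma(1+\Lambda)}\le\mu_1/\phi\le e^\gamma$, and these bounds survive the limit in Appendix~\ref{app:smooth}. So the log-likelihood ratio $Z$ of the output laws $P,P'$ satisfies $|Z|\le\gamma(2+\Lambda)$. For $Z>2\varepsilon$ we have $1-e^{-Z}\le2(1-e^{\varepsilon-Z})$, and privacy gives $\E_P(1-e^{\varepsilon-Z})_+\le\delta$. Hence
\[
\E_P\big[Z(1-e^{-Z});\,Z>0\big]\le4\varepsilon^2+2\gamma(2+\Lambda)\delta\le6\varepsilon^2 .
\]
The left side and its counterpart with $P,P'$ exchanged sum to $\KL(P\|P')+\KL(P'\|P)$. \qed

\section{Deferred proofs for Section~\ref{sec:gen}}\label{app:gen}

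Fix a smooth schedule. A \emph{pair} on a time interval consists of a forward solution $a$ and a backward solution $b$, both in $\mathcal S$. Put $Q=\pi ab$. Then
\begin{equation}\label{eq:Q}
\partial_tQ=\pi(b\A a-a\A b),
\end{equation}
so the \emph{mass} $\int Q_t$ is constant in time. Define
\[
I(t)=\int Q_t\big[\Gamma(\log a)+\Gamma(\log b)+k\big],\qquad\Phi(x)=x\Big(1+H+\log\frac1x\Big).
\]
On $(0,e^H]$ the function $\Phi$ is increasing and $\Phi(x)\ge x$. We set $\Phi(0)=0$.

\subsection{The entropy budget}

\begin{lemma}\label{lem:ent}
A pair of mass $x$ on $[s,t]$ satisfies $\int_s^tI(r)\dd r\le2x(H+\log(1/x))\le2\Phi(x)$.
\end{lemma}
\begin{proof}
Using~\eqref{eq:fb} and the chain rule $\A F(a)=F'(a)\A a+F''(a)\Gamma(a)$ with $F(a)=a\log a$, we get
\begin{equation}\label{eq:ent}
\frac{\mathrm d}{\mathrm dt}\int Q\log b=\int Q\,\Gamma(\log b),\qquad\frac{\mathrm d}{\mathrm dt}\int Q\log a=-\int Q\big[\Gamma(\log a)+k\big].
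\end{equation}
Since $a,b\le1$, it follows that $\int_s^tI\le\int Q_t\log(1/a_t)+\int Q_s\log(1/b_s)$. By Jensen's inequality, the first term is at most $x\log(x^{-1}\int\pi_tb_t)\le x\log(e^H/x)$. The second is bounded in the same way.
\end{proof}

From now on, fix $\psi\in\mathcal S$ and let $v$ be the backward solution with $v_1=\psi$. The \emph{main pair} $(u,v)$ has mass $g=\E\psi(X_1)$. Put
\[
\lambda_g=1+H+\log(1/g),\qquad\tau=\frac1{32K},
\]
so that $\Phi(g)=\lambda_gg$. Unless another pair is named, $Q$ and $I$ refer to the main pair.

\subsection{Time derivatives, at a cost polynomial in $K$}

\begin{lemma}\label{lem:short}
We have
\[
\int Q_t(\partial_t\log v_t)^2\le C(K\lambda_g)^2g\quad(t\le1-\tau),\qquad
\int Q_t(\partial_t\log\mu_t)^2\le C(K\lambda_g)^2g\quad(t\ge\tau).
\]
\end{lemma}
\begin{proof}
For any pair $(a,b)$, with its own $Q$ and $I$, let
\[
\En=\int\pi\Gamma(a,b)=-\int\pi a\A b=-\int\pi b\A a,\qquad\widetilde\En=\En+\int kQ .
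\]
Both are at most $I$ in absolute value. When we differentiate $\En$, the two terms $\int\pi\,\A a\,\A b$ cancel. Together with~\eqref{eq:Q}, this gives
\begin{align}
\En'&=\int\pi(k\Gamma+\dot\Gamma)(a,b)+\int k\pi a\A b,\label{eq:e1}\\
\widetilde\En'&=\int\pi(k\Gamma+\dot\Gamma)(a,b)+\int Q\,\partial_tk+\int k\pi b\A a.\label{eq:e2}
\end{align}
The common first term is at most $KI$ in absolute value.

Fix $x\in(0,1]$ and $t\le1-\tau$, and put $t_1=t+\tau$. Let $A$ be the supremum of $(t_1-s)\int\pi_sa_s|\A_sv_s|$ over $s\in[t,t_1]$ and all pairs $(a,v)$ on $[s,t_1]$ of mass at most $x$. It is finite because $a\le1$ and $v$ is fixed. For any such pair, \eqref{eq:e1} and Lemma~\ref{lem:ent} give
\[
(t_1-s)|\En(s)|=\Big|\int_s^{t_1}\big[\En(r)-(t_1-r)\En'(r)\big]\dd r\Big|
\le2(1+K\tau)\Phi(x)+K\tau A\le3\Phi(x)+\frac A4 .
\]
Apply this to the forward solutions started at time $s$ from $\chi a_s$ and from $(1-\chi)a_s$, where $\chi,1-\chi\in\mathcal S$. Both pairs have mass at most $x$. Let $\chi$ tend almost everywhere to the indicator of $\{\A_sv_s>0\}$ and add the two bounds. We obtain $A\le6\Phi(x)+A/2$, so $A\le12\Phi(x)$.

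Next fix $t\ge\tau$ and put $t_0=t-\tau$. Let $A'$ be the supremum of $(s-t_0)\int\pi_sb_s|\A_su_s|$ over $s\in[t_0,t]$ and all pairs $(u,b)$ on $[t_0,s]$ of mass at most $x$. It is also finite. Use the identity $(s-t_0)\widetilde\En(s)=\int_{t_0}^s[\widetilde\En+(r-t_0)\widetilde\En']\dd r$, equation~\eqref{eq:e2}, and $|\En-\widetilde\En|\le Kx$. They give
\[
(s-t_0)|\En(s)|\le2(1+K\tau)\Phi(x)+(K^2\tau^2+K\tau)x+K\tau A'\le3\Phi(x)+\frac{A'}4 .
\]
Splitting $b_s$ as above yields $A'\le12\Phi(x)$.

Let $Y$ be $\frac\tau{12}|\partial_t\log v_t|=\frac\tau{12}|\A v|/v$ in the first case and $\frac\tau{12}|\partial_t\log\mu_t|=\frac\tau{12}|\A u|/u$ in the second. Take $a_t=\chi u_t$, respectively $b_t=\chi v_t$, and let $\chi$ tend to the indicator of a set $E$. The bounds on $A$ and $A'$ give
\[
\int_EQ_tY\le\Phi\Big(\int_EQ_t\Big).
\]
For $E=\{Y>y\}$ this implies $\int_EQ_t\le e^{1+H-y}=ge^{\lambda_g-y}$. Also $\int_EQ_t\le g$. Integrating the tail gives $\int Q_tY^2\le5\lambda_g^2g$.
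\end{proof}

\subsection{Increments, at a cost independent of $K$}

Let $w_t=(G_t,\log u_t,\log v_t)\in\R^3$, so that $\log(Q_t/\phi)$ is the sum of the coordinates of $w_t$. For $s<t$, define the function on $\R^p$
\[
\rho(s,t)=(Q_s+Q_t)\min\{1,|w_t-w_s|^2\}.
\]

\begin{lemma}\label{lem:two}
For all $0\le s<t\le1$,
\[
\int\rho(s,t)\le C\Big(\int_s^tI(r)\dd r+(t-s)I(t)\Big).
\]
\end{lemma}
\begin{proof}
Write $R$ for the expression in parentheses. For $r\in[s,t]$ let $y_r=(\log(u_r/u_t),\log(v_r/v_t))$. Let $\zeta\in C^2(\R^2)$ be supported in the closed unit disc with $\zeta(0)=1$, and put $F(r)=\int Q_r\zeta(y_r)$. Then $F(t)=g$. By~\eqref{eq:fb} and~\eqref{eq:Q},
\[
F'(r)=\int\pi v\,(\zeta+\partial_1\zeta)(y_r)\,\A u-\int\pi u\,(\zeta+\partial_2\zeta)(y_r)\,\A v-\int kQ\,\partial_1\zeta(y_r),
\]
where unindexed functions are taken at time $r$. Integrate the first two terms by parts. Since $y_r$ does not contain $G$, no gradient of $G$ appears, and Cauchy--Schwarz gives
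\[
|F'(r)|\le C_\zeta\int_{|y_r|\le1}Q_r\big[\Gamma_r(\log u_r)+\Gamma_r(\log v_r)+k_r+\Gamma_r(\log u_t)+\Gamma_r(\log v_t)\big].
\]
We now use monotonicity. Since $\pi_r\le\pi_t$, we have $Q_r\le e^2Q_t$ on $\{|y_r|\le1\}$. Since $M_r\preceq M_t$, we have $\Gamma_r(\cdot)\le\Gamma_t(\cdot)$. Therefore $|F'(r)|\le e^2C_\zeta(I(r)+I(t))$, and $g-F(s)\le e^2C_\zeta R$.

We apply this twice. The choice $\zeta_0(y)=(1-|y|^2)_+^3$ gives
\[
\int_{|y_s|>1}Q_s\le CR .
\]
The choice $\zeta(y)=e^{-y^1-y^2}\zeta_0(y)$, where $y^1,y^2$ are the coordinates of $y$, gives
\[
\int Q_t\big(1-e^{-(G_t-G_s)}\zeta_0(y_s)\big)\le CR .
\]
As $G_t\ge G_s$, the factor in parentheses is at least $\frac14\min\{1,|w_t-w_s|^2\}$. This bounds the part of $\int\rho$ weighted by $Q_t$. For the part weighted by $Q_s$, use $Q_s\le e^2Q_t$ on $\{|y_s|\le1\}$ and the first estimate on the complement.
\end{proof}

\subsection{The response to a monotone direction}

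\begin{proposition}\label{prop:resp}
Every smooth monotone direction $h$ satisfies
\[
\Big|\int_0^1\!\!\int\mu_t\Gamma_t(h_t,v_t)\dd t\Big|\le Cg\lambda_g\log^2(K\lambda_g).
\]
\end{proposition}
\begin{proof}
Write $\Phi=\lambda_gg$ and $N=\lceil2\log_2(K\lambda_g)\rceil$. Integration by parts in space gives
\[
\int\mu\Gamma(h,v)=\int hQ\,\partial_t\log v-\int h\pi\Gamma(u,v).
\]
By Lemma~\ref{lem:ent}, the time integral of the last term is at most $\Phi$ in absolute value. It remains to show that
\begin{equation}\label{eq:goal}
\Big|\int_0^1\!\!\int hQ\,\partial_t\log v\dd t\Big|\le CN^2\Phi .
\end{equation}

\emph{Step 1: partitions.} Let $J=\lceil\log(4K)\rceil$, so that $J+2\le CN$. For $\omega\in[0,1]$ put $t^*=1-e^{-J-\omega}$. Then $\tau\le1-t^*\le1/(4K)$. Let $\Part_j$ be the partition of $[\tau,t^*]$ by those points $1-e^{-\xi}$ with $\xi\in\omega+2^{-j}\mathbb Z$ that lie in it. The partition $\Part_0$ has at most $J+1$ intervals, and each interval of $\Part_j$ is a union of one or two intervals of $\Part_{j+1}$.

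Every right endpoint in $\Part_j$ is a grid point $1-e^{-\xi}$, and its interval has length at most $2^{1-j}e^{-\xi}$. Hence
\[
\int_0^1\sum_{[s,t]\in\Part_j}(t-s)I(t)\dd\omega\le2\int_0^\infty e^{-\xi}I(1-e^{-\xi})\dd\xi=2\int_0^1I(t)\dd t\le4\Phi .
\]
Put $D_j=\sum_{[s,t]\in\Part_j}\int\rho(s,t)$. By Lemmas~\ref{lem:ent} and~\ref{lem:two}, the average of $D_j$ over $\omega$ is at most $C\Phi$. Fix an $\omega$ for which
\begin{equation}\label{eq:D}
\sum_{j=1}^ND_j\le CN\Phi,\qquad\text{and hence}\qquad\sum_{j=1}^N\sqrt{D_j}\le CN\sqrt\Phi .
\end{equation}

\emph{Step 2: the two ends.} By Lemma~\ref{lem:short} and Cauchy--Schwarz, the interval $[0,\tau]$ contributes at most $C\tau K\lambda_gg\le C\Phi$ to~\eqref{eq:goal}. On $[t^*,1]$ we use $Q=\mu v$ and integrate by parts in time. The contribution is
\[
\Big[\int hQ\Big]_{t^*}^1-\int_{t^*}^1\!\int Q\,(\partial_th+h\,\partial_t\log\mu)\dd t,
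\]
whose absolute value is at most $g+\frac1{4K}(Kg+CK\lambda_gg)\le C\Phi$.

\emph{Step 3: a maximal inequality.} Let $Q^*$ be the pointwise maximum of $Q_t$ over the endpoints $t$ of $\Part_N$. Every endpoint that is new in $\Part_j$ is adjacent to an endpoint of $\Part_{j-1}$. Also $(\sqrt{Q_t}-\sqrt{Q_s})^2\le\rho(s,t)$. Thus, pointwise,
\[
\sqrt{Q^*}\le\Big(\sum_{t\text{ endpoint of }\Part_0}Q_t\Big)^{1/2}+\sum_{j=1}^N\Big(\sum_{[s,t]\in\Part_j}\rho(s,t)\Big)^{1/2}.
\]
Taking $L^2$ norms and using~\eqref{eq:D} gives $(\int Q^*)^{1/2}\le CN\sqrt\Phi$.

\emph{Step 4: refining Riemann sums.} Let $\cl(x)=\max\{-1,\min\{x,1\}\}$, and define
\[
\Xi(s,t)=h_sQ_s\cl(\log v_t-\log v_s),\qquad\Sigma_j=\sum_{[s,t]\in\Part_j}\int\Xi(s,t).
\]
Then $|\Sigma_0|\le(J+1)g$. Suppose $[s,t]\in\Part_{j-1}$ is split at $r$ in $\Part_j$. Put $y=w_r-w_s$ and $y'=w_t-w_r$, with third coordinates $y_3$ and $y_3'$. Then
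\begin{gather*}
\Xi(s,r)+\Xi(r,t)-\Xi(s,t)=h_s\Theta+(h_r-h_s)Q_r\cl(y_3'),\\
\Theta=Q_s\cl(y_3)+Q_r\cl(y_3')-Q_s\cl(y_3+y_3').
\end{gather*}
We claim that $|\Theta|\le C(\rho(s,r)+\rho(r,t))$. There are three cases.
\begin{itemize}
\item If $|y|,|y'|\le1$, then $Q_s=Q_r(1+O(|y|))$ and $\cl(x)=x+O(x^2)$. The linear terms cancel, so $|\Theta|\le CQ_r(|y|^2+|y'|^2)$.
\item If $|y|>1$, then $|\Theta|\le2Q_s+Q_r\le2\rho(s,r)$.
\item If $|y|\le1<|y'|$, then $|\Theta|\le2Q_s+Q_r\le CQ_r\le C\rho(r,t)$.
\end{itemize}
The remaining term is at most $(h_r-h_s)\sqrt{Q^*\rho(r,t)}$ in absolute value. At each point of $\R^p$, the function $h$ is monotone in time with values in $[0,1]$. So the squares $(h_r-h_s)^2$ sum to at most $1$ over the intervals of $\Part_{j-1}$. Cauchy--Schwarz, first over intervals and then over space, gives
\[
|\Sigma_j-\Sigma_{j-1}|\le CD_j+\Big(\int Q^*\Big)^{1/2}\sqrt{D_j}.
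\]
By~\eqref{eq:D} and Step 3, $|\Sigma_N|\le CN^2\Phi$.

\emph{Step 5: the finest scale.} Fix $[s,t]\in\Part_N$ and a point of $\R^p$. Put $V=\int_s^t\sqrt{Q_r}\,(|\partial_rw_r|+K)\dd r$. Both $\sqrt{Q_r}$ and $h_r\sqrt{Q_r}$ vary by at most $V$ on $[s,t]$. We claim that
\begin{equation}\label{eq:fine}
\Big|\int_s^th_rQ_r\,\partial_r\log v_r\dd r-\Xi(s,t)\Big|\le7V^2 .
\end{equation}
If $\sqrt{Q_s}\le2V$, the two terms are at most $3V^2$ and $4V^2$ in absolute value. Otherwise $\frac12\sqrt{Q_s}\le\sqrt{Q_r}\le\frac32\sqrt{Q_s}$ throughout the interval. Then $\int_s^t|\partial_r\log v_r|\dd r\le2V/\sqrt{Q_s}<1$, so $\cl$ has no effect in $\Xi(s,t)$. Moreover $|h_rQ_r-h_sQ_s|\le\frac52V\sqrt{Q_s}$, so the left side of~\eqref{eq:fine} is at most $5V^2$.

Now $V^2\le2(t-s)\int_s^tQ_r(|\partial_rw_r|^2+K^2)\dd r$. Since $\partial_rw=(k,\ \partial_r\log\mu-k,\ \partial_r\log v)$, Lemma~\ref{lem:short} gives $\int Q_r|\partial_rw_r|^2\le C(K\lambda_g)^2g$ for $r\in[\tau,t^*]$. Integrate~\eqref{eq:fine} over space and sum over $\Part_N$, whose mesh is at most $2^{1-N}$. The contribution of $[\tau,t^*]$ to~\eqref{eq:goal} differs from $\Sigma_N$ by at most $C2^{-N}(K\lambda_g)^2g\le Cg$. Together with Steps 2 and 4, this proves~\eqref{eq:goal}.
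\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

By Appendix~\ref{app:smooth}, we may assume that the schedules and directions are smooth. For $\theta\in[0,1]$, the function $G^\theta=(1-\theta)G+\theta G'$ defines a smooth $(H,K)$-schedule. Let $g(\theta)$ be $\E\psi(X_1)$ under this schedule. The derivative of the generator in $\theta$ is $\Delta\,\Gamma(h-h',\cdot)$, so Duhamel's formula gives
\[
g'(\theta)=\Delta\int_0^1\!\!\int\mu_t^\theta\,\Gamma_t(h_t-h_t',v_t^\theta)\dd t .
\]
Whenever $g(\theta)\ge\delta/e$ we have $\lambda_{g(\theta)}\le\lambda$, and Proposition~\ref{prop:resp} gives $|g'(\theta)|\le\varepsilon g(\theta)$. Hence $\log\max\{g(\theta),\delta/e\}$ is $\varepsilon$-Lipschitz. Since $\varepsilon\le1$,
\[
g(0)\le e^\varepsilon\max\{g(1),\delta/e\}\le e^\varepsilon g(1)+\delta,
\]
and likewise with $0$ and $1$ exchanged. Let $\psi$ tend almost everywhere to the indicator of an event. \qed

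\section{Deferred proofs for Section~\ref{sec:nec}}\label{app:nec}

\head{Part (a)} Let all inputs of $\D$ be zero, and let $\D'$ contain one record $(x,1)$ with $\|x\|=\sqrt d$. Under $\D$ the drift vanishes, so $W_t^l$ has independent $\mathcal N(0,s_l(t)^2)$ entries. By Girsanov's theorem, the divergence equals
\[
\frac1{4\sigma^2n^2}\int_0^T\E\|\nabla_W\ell(f_{W_t}(x))\|^2\dd t .
\]
Let $\xi$ be the output of the last hidden layer and $R=s_L\|\xi\|$. Given $\xi$, the network output is $\mathcal N(0,R^2)$. When $R>0$, it lies in $(0,1)$ with probability at least $c\min\{1,1/R\}$, and $|\ell'|\ge c$ on that interval. The gradient in the last layer alone therefore gives
\[
\E\|\nabla_W\ell\|^2\ge cs_L^{-2}\,\E\min\{R^2,R\}\ge cs_L^{-2}\big(\E R-\tfrac14\big).
\]
Let $Y=\|\mathrm{relu}(Z)\|$ with $Z\sim\mathcal N(0,I_m)$. Then $\E Y^2=m/2$ and $\E Y^4=m(m+5)/4$. H\"older's inequality gives $(\E Y)^2\ge(\E Y^2)^3/\E Y^4\ge m/4$. Conditioning layer by layer yields $\E R=\sqrt d\,s_1\prod_{l=2}^L(s_l\,\E Y)$.

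Both schemes have $\beta_1\ge1/d$ and $\beta_L\le2/m$. For $t\in[T/2,T]$ we thus get $\E R\ge(m\sigma^2T/4)^{(L-1)/2}\ge1$ and $s_L^2\le3\sigma^2T$. Integrating over this interval proves the claim.

\head{Part (b)} Let every record of $\D$ have loss zero, and let one record of $\D'$ have loss $\sin^2(j\|W\|)$. Under $\D$, we have $\|W_T\|^2/p\to\beta+2\sigma^2T$ in probability. For $\D'$, put $U(r)=\frac\gamma n\sin^2(jr)$ and
\[
F(r)=\int_0^ry^{1-p}e^{U(y)}\int_0^yx^{p-1}e^{-U(x)}\dd x\dd y .
\]
Then $F''+(\frac{p-1}r-U')F'=1$ and $e^{-\gamma/n}r/p\le F'(r)\le e^{\gamma/n}r/p$. So $F(\|W_t'\|)-\sigma^2t$ is a martingale. Since $(F')^2\le2e^{3\gamma/n}F/p$, its increment over $[0,T]$ has variance $O(1/p)$, and $\E\|W'_T\|^2=O(p)$. Both bounds are uniform in $j$.

As $j\to\infty$, the function $F(r)$ tends locally uniformly to $\Pi r^2/(2p)$, where $\Pi$ is the product of the averages of $e^U$ and $e^{-U}$ over a period. By Cauchy--Schwarz, $\Pi>1$. Choose $j=j(p)$ so that the error is at most $1/p$ on $[0,p]$. Then $\|W_T'\|^2/p\to\beta+2\sigma^2T/\Pi$ in probability. The two limits differ, which proves the claim.

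\head{Part (c)} Let all inputs be zero except for one record, which is $(1,1)$ in $\D$ and $(1,-1)$ in $\D'$. Under $\D$, the semigroup is self-adjoint on $L^2(\varpi)$, where $\varpi(\mathrm dw)=e^{-\gamma\ell(w)/n}\dd w$. An invariant function has zero Dirichlet energy and is therefore constant. Since $\varpi$ has infinite mass, that constant is zero. The initial density with respect to $\varpi$ lies in $L^2(\varpi)$, so by the spectral theorem the density at time $T$ tends to zero in $L^2(\varpi)$. As $\varpi((-\infty,0])<\infty$, Cauchy--Schwarz gives $\Pr(W_T\le0)\to0$. By symmetry, $\Pr(W_T'\le0)\to1$. \qed

\section{Deferred proofs for Section~\ref{sec:util}}\label{app:util}

Under the hypotheses of Corollary~\ref{cor:util}, the bound of Theorem~\ref{thm:unif} is at most $C\gamma^4/n$. This proves the privacy claim when $c$ is small enough.

For utility, take a smooth schedule and let $Z_t=\int\pi_t$ and $F(t)=\int\mu_t\log u_t$. Then $F(t)+\log Z_t=\KL(\mu_t\|\pi_t/Z_t)$. The Gaussian logarithmic Sobolev inequality and the Holley--Stroock perturbation lemma~\cite{holley} give
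\[
\KL(\mu_t\|\pi_t/Z_t)\le\tfrac12e^H\int\mu_t\|\nabla\log u_t\|^2 .
\]
Apply~\eqref{eq:ent} with $b=1$, and note that $Z_t$ is nondecreasing. For $t\ge s$ we get $F'(t)\le-2e^{-H}\underline M_t(F(t)+\log Z_s)$. Also $F(s)+\log Z_s\le H$, and $F(1)=\KL(\mu_1\|\phi)-\E G_1(X_1)\ge-\E G_1(X_1)$. Therefore
\[
\log Z_s-\E G_1(X_1)\le H\exp\Big(-2e^{-H}\int_s^1\underline M_t\dd t\Big).
\]
This inequality passes to the limit of Appendix~\ref{app:smooth}. For the network it says that, for all $0\le t\le T$,
\[
\E\Loss(W_T)\le-\frac1\gamma\log\E e^{-\gamma\Loss(\bar W_t)}+\Big(\frac{s_+(t)}{s_+(T)}\Big)^{2e^{-\gamma}},
\]
where $\bar W_t^l=s_l(t)X^l$ and $X\sim\mathcal N(0,I_p)$. Let $T\to\infty$ and then $t\to\infty$. By homogeneity, $\Loss(\bar W_t)\to\mathrm{err}(X)$. Since $\mathrm{err}\le\Loss$ and $\E e^{-\gamma\,\mathrm{err}(X)}\ge p_\alpha e^{-\gamma\alpha}$, the corollary follows. \qed

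\end{document}
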